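# One Gradient at a Time: A Short Convergence Proof for Convex Federated Learning over Lossy Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The FedLoRa paper of Busacca *et al.* bounds the error of a projected federated averaging scheme whose uplinks erase model components. Its proof rests on four lemmas, three of which are left to be adapted from earlier work. In this paper, we give a short, self-contained proof. We assume local objectives that are convex and $L$-smooth wherever gradients are evaluated, a compact convex hypothesis class with an interior minimizer, and unbiased stochastic gradients of bounded variance. Erasures have known rates below one and are independent of the training. The key idea is to write a whole round as one projected step and to analyze its gradients one at a time. The resulting bound is at most half the original one and lacks its heterogeneity term $\Gamma$. With $E$ local steps, it holds for all non-increasing learning rates up to $1/(4LE)$. We read the original statement with three corrections (the sign of $\Gamma$, the value of a moment constant, and the domain of the assumptions), and show that it is false without each of them.**

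## I. Introduction

Federated machine learning (FML) lets devices train a common model without sharing their data [1]. On low-power networks such as LoRa, part of each model update never reaches the server. The server can remove the resulting bias by rescaling what it receives [2]. Busacca *et al.* [3, Theorem 1] give an explicit error bound for a projected scheme of this kind with smooth convex objectives, and build the `FedLoRa` framework on it.

To our knowledge, the only existing proof of this bound is the one in [3]. It compares the true model with an ideal lossless one, and controls the latter through three lemmas to be adapted from Li *et al.* [4]. That route brings in the minima of the local objectives, and with them a heterogeneity term $\Gamma$. A similar term appears in the related analysis of [5]. Streamlined proofs exist for lossless, unconstrained training. The one in [6, Sec. 6.1] follows a virtual average of the local models through every local step. The one in [7] treats a round as a single step, but must then bound the squared norm of the aggregated update. Both assume a bound on the dissimilarity of the clients' gradients. Recent work on biased and stale gradients [8] allows projections, but states its convex rate only up to constants.

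Our contributions are as follows.

• We prove the theorem of [3], under the assumptions and corrections of Section III-A, from one inequality about **a single gradient of a single client**. Clients and local steps are then combined by a plain average. The proof needs no ideal or virtual model, no local minima, no dissimilarity bound, and no estimate of the norm or variance of the aggregated update.

• We obtain, from the same argument, smaller constants and a wider range of learning rates (Theorem 2).

• We show by examples that the three corrections cannot be omitted (Appendix B).

The individual inequalities we use are known. The three-point inequality (2) appears in the theory of inexact oracles [9] and, for FML, in [7, Lemma 5]. Evaluating the objective at the *new* iterate, so that the projection inequality absorbs the noise, is the technique of Lan [10]; see also [6], [11]. The drift estimate is as in [4], and the variance of an erased component is computed as in [3]. What we add is the arrangement: once the erasures are attached to the individual gradients, these tools give the whole theorem in one pass.

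## II. Background on Convex Optimization

We need two textbook facts [12]. First, let $f$ be convex with $L$-Lipschitz gradient on a convex set $U$. For $y,z\in U$,

$$f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\tfrac L2\|z-y\|^2. \tag{1}$$

Convexity gives $f(u)\ge f(y)+\langle\nabla f(y),u-y\rangle$ for $u\in U$. Subtracting, we get the *three-point inequality*

$$f(z)-f(u)\le\langle\nabla f(y),z-u\rangle+\tfrac L2\|z-y\|^2. \tag{2}$$

Second, let $\Pi_{\mathbb W}$ be the Euclidean projection on a closed convex set $\mathbb W$, and let $z=\Pi_{\mathbb W}(x-\gamma v)$ with $\gamma>0$. Every $u\in\mathbb W$ satisfies $\langle x-\gamma v-z,\,u-z\rangle\le0$, which rearranges to

$$\langle v,z-u\rangle+\frac{\|z-x\|^2}{2\gamma}\le\frac{\|x-u\|^2-\|z-u\|^2}{2\gamma}. \tag{3}$$

## III. The Federated Learning Scheme

We recall the scheme of [3]. There are $N$ clients, with objectives $f_i$ and weights $\alpha_i\ge0$ summing to one. The aim is to find a minimizer $w^*$ of $F=\sum_i\alpha_if_i$ over $\mathbb W\subset\mathbb R^d$. Training starts from a fixed $w^{1,0}\in\mathbb W$, and round $k$ has three phases.

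**Broadcast:** every client sets $w_i^{k,0}=w^{k,0}$.

**Local steps:** for $e=0,\dots,E-1$, client $i$ computes a stochastic gradient $g_i^{k,e}$ of $f_i$ at $w_i^{k,e}$ on a random batch, and sets $w_i^{k,e+1}=w_i^{k,e}-\eta_kg_i^{k,e}$.

**Aggregation:** client $i$ sends $w_i^{k,E}$, and each component is erased with probability $CER_i<1$. The server fills the gaps with the components of the last broadcast model $w^{k,0}$. (The prose of [3] indexes this model by $k-1$; we follow the computation in its Lemma 4.) Calling the result $\hat w_i^{k,E}$, the server sets

$$w^{k+1,0}=\Pi_{\mathbb W}\Big(w^{k,0}+\sum_{i=1}^N\frac{\alpha_i}{1-CER_i}\big(\hat w_i^{k,E}-w^{k,0}\big)\Big). \tag{4}$$

### A. Convergence

Let $U$ be a convex set containing $\mathbb W$ and all the points $w_i^{k,e}$, $e<E$, at which gradients are evaluated. One can always take $U=\mathbb R^d$. One can take $U=\mathbb W$ if these points stay in $\mathbb W$, as they do when $E=1$.

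**Assumption 1:** *$\mathbb W$ is compact and convex, its diameter is $D$, and $w^*$ is an interior point.*

**Assumption 2 (Smoothness):** *Each $\nabla f_i$ is $L$-Lipschitz on $U$.*

**Assumption 3 (Convexity):** *Each $f_i$ is convex on $U$.*

**Assumption 4 (Sampling):** *Given the past, $g_i^{k,e}$ has mean $\nabla f_i(w_i^{k,e})$. Moreover, $\mathbb E\|g_i^{k,e}-\nabla f_i(w_i^{k,e})\|^2\le\sigma^2$.*

**Assumption 5 (Erasures):** *Only uplinks suffer erasures. Those of round $k$ are independent of the earlier rounds and of the batches of round $k$.*

Let $G$ be any constant such that

$$\mathbb E\|g_i^{k,e}\|^2\le G^2\qquad\text{for all } i,k,e. \tag{5}$$

This is not a further assumption: for the learning rates below, such a constant always exists (Appendix B). Let $f_i^*$ be the global minimum of $f_i$, and let $\Gamma=F(w^*)-\sum_i\alpha_if_i^*\ge0$.

**Three points differ from the printed text of [3].** There, $\Gamma$ has the opposite sign, the value $G^2=\sigma^2+L^2D^2$ is said to satisfy (5), and Assumptions 2 and 3 are imposed on $\mathbb W$ only. On each point we follow [4], on which the proof in [3] relies. Appendix B shows that each printed version makes the theorem false. It also recovers the theorem with the printed value of $G$ when every $f_i$ has a stationary point in $\mathbb W$.

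We write

$$q_i=\frac{CER_i}{1-CER_i},\qquad Q=\sum_{i=1}^N\alpha_iq_i,\qquad S=\sum_{e=0}^{E-1}e^2=\frac{E(E-1)(2E-1)}6 .$$

For $K\ge1$, let $\overline w^{K}=\sum_{k=1}^K\eta_kw^{k,0}\big/\sum_{k=1}^K\eta_k$, and let $C$ be any number with $C\ge\sum_{k=1}^K\eta_k^2$.

**Theorem 1** ([3], with the corrections above). *Under Assumptions 1–5, let $\eta_k=\eta/k^\alpha$ with $\alpha\in(\frac12,1)$ and $0<\eta\le\frac1{2L(2E+1)}$. Then*

$$\mathbb E\big[F(\overline w^{K})-F(w^*)\big]\le\frac{2}{E\sum_{k=1}^K\eta_k}\Big\{\|w^{1,0}-w^*\|^2+C\Big[E^2G^2Q+4LE(1+LE)\Gamma+\tfrac32\sigma^2E^2+SG^2\Big]\Big\}. \tag{6}$$

We prove the following stronger statement.

**Theorem 2.** *Under Assumptions 1–5, let $(\eta_k)$ be a deterministic, positive, non-increasing sequence with $\eta_1\le\frac1{4LE}$. Then*

$$\mathbb E\big[F(\overline w^{K})-F(w^*)\big]\le\frac{1}{E\sum_{k=1}^K\eta_k}\Big\{\tfrac58\|w^{1,0}-w^*\|^2+C\Big[E^2G^2Q+\sigma^2E^2+L\eta_1SG^2\Big]\Big\}. \tag{7}$$

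Appendix A contains the proof. Theorem 1 follows at once. Its learning rates are admissible, since $2L(2E+1)>4LE$. Since $\Gamma\ge0$ and $L\eta_1\le1$, the right side of (7) is, term by term, at most half that of (6).

The three terms in the square bracket of (7) are the costs of erasures, batch sampling and local drift. Heterogeneity still matters, but only through $G$. Erasures may be arbitrarily correlated across clients and across components, as they are when a whole frame is lost.

## IV. Conclusions

We have given a short proof of the convergence theorem behind `FedLoRa`, for smooth convex objectives under Assumptions 1–5. Attaching the erasures to the individual gradients reduces the analysis of a round to one inequality and an average. The same reduction removes the term $\Gamma$ and improves the constants.

## Appendix A: Proof of Theorem 2

Fix a round $k$, and put $x=w^{k,0}$, $z=w^{k+1,0}$ and $\gamma=E\eta_k\le\frac1{4L}$. Let $M_i$ be the diagonal matrix with entry $1/(1-CER_i)$ at the components received from client $i$, and $0$ at the erased ones. Then

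$$\frac{\hat w_i^{k,E}-x}{1-CER_i}=M_i(w_i^{k,E}-x)=-\eta_k\sum_{e=0}^{E-1}M_ig_i^{k,e},$$

so (4) is a single projected step:

$$z=\Pi_{\mathbb W}(x-\gamma v),\qquad v=\sum_{i=1}^N\sum_{e=0}^{E-1}\frac{\alpha_i}{E}\,M_ig_i^{k,e}. \tag{8}$$

The weights $\alpha_i/E$ sum to one. For a single pair $(i,e)$, we abbreviate

$$y=w_i^{k,e},\qquad g=g_i^{k,e},\qquad \xi=M_ig-\nabla f_i(y).$$

**Lemma 1.** *For every pair $(i,e)$,*

$$\mathbb E\langle\xi,x-w^*\rangle=0,\qquad \mathbb E\|\xi\|^2\le q_iG^2+\sigma^2,\qquad \mathbb E\|y-x\|^2\le e^2\eta_k^2G^2 .$$

*Proof.* Split $\xi=(M_i-I)g+(g-\nabla f_i(y))$. The diagonal entries of $M_i-I$ have mean $0$ and variance $q_i$, and are independent of $(x,y,g)$. Hence the first summand has mean zero given $(x,y,g)$, and second moment $q_i\mathbb E\|g\|^2$. The second summand is a function of $(y,g)$, and has mean zero given $(x,y)$. This proves the first claim and, as the cross term vanishes, the second. The third follows from (5) and $\|y-x\|^2=\eta_k^2\big\|\sum_{j<e}g_i^{k,j}\big\|^2\le e\,\eta_k^2\sum_{j<e}\|g_i^{k,j}\|^2$. □

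Let $\Delta_k=\mathbb E[F(w^{k,0})-F(w^*)]\ge0$ and $r_k=\mathbb E\|w^{k,0}-w^*\|^2$. Let $A$ denote the square bracket in (7).

**Lemma 2.** *For every $k\ge1$, $\;E\eta_k\,\Delta_{k+1}\le\frac12(r_k-r_{k+1})+\eta_k^2A$.*

*Proof.* For a single pair $(i,e)$, apply (2) and substitute $\nabla f_i(y)=M_ig-\xi$:

$$\begin{aligned}
f_i(z)-f_i(w^*)&\le\langle M_ig,z-w^*\rangle-\langle\xi,x-w^*\rangle-\langle\xi,z-x\rangle+\tfrac L2\|z-y\|^2\\
&\le\langle M_ig,z-w^*\rangle+\frac{\|z-x\|^2}{2\gamma}-\langle\xi,x-w^*\rangle+\gamma\|\xi\|^2+L\|y-x\|^2 .
\end{aligned}$$

The second line uses

$$-\langle\xi,z-x\rangle\le\gamma\|\xi\|^2+\frac{\|z-x\|^2}{4\gamma},\qquad \tfrac L2\|z-y\|^2\le L\|z-x\|^2+L\|y-x\|^2,$$

and $L\le\frac1{4\gamma}$. Now average over the pairs with weights $\alpha_i/E$, and take expectations. By (8), the first two terms average to the left side of (3) with $u=w^*$. Lemma 1 handles the other three. Thus

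$$\Delta_{k+1}\le\frac{r_k-r_{k+1}}{2\gamma}+\gamma\,(QG^2+\sigma^2)+\frac{L\eta_k^2SG^2}{E}.$$

Multiply by $\gamma=E\eta_k$ and use $\eta_k\le\eta_1$. □

To conclude, note that $\nabla F(w^*)=0$ by Assumption 1. Hence (1) gives $E\eta_1\Delta_1\le\frac1{4L}\cdot\frac L2r_1=\frac18r_1$. Since $\eta_{k+1}\le\eta_k$, summing Lemma 2 yields

$$E\sum_{k=1}^K\eta_k\Delta_k\le E\eta_1\Delta_1+\sum_{k=1}^{K-1}E\eta_k\Delta_{k+1}\le\tfrac18r_1+\tfrac12r_1+CA .$$

Dividing by $E\sum_{k=1}^K\eta_k$ and applying Jensen's inequality to $F$ gives (7). □

## Appendix B: The Three Corrections

This appendix concerns only the statement of Theorem 1. It is not used in the proof above.

**Admissible values of $G$.** Let $H=\max_i\max_{w\in\mathbb W}\|\nabla f_i(w)\|$. If $\eta_1\le\frac1{4LE}$, then $G=\frac43\sqrt{\sigma^2+H^2}$ satisfies (5). Indeed, suppose that (5) holds for the steps before step $e$ of a round. As in Lemma 1, $\mathbb E\|y-x\|^2\le e^2\eta_k^2G^2\le(G/4L)^2$. Since $\|\nabla f_i(y)\|\le H+L\|y-x\|$, Assumption 4 gives

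$$\big(\mathbb E\|g\|^2\big)^{1/2}\le\sqrt{\sigma^2+(H+G/4)^2}\le\sqrt{\sigma^2+H^2}+G/4=G,$$

which completes the induction.

If every $f_i$ has a stationary point in $\mathbb W$, then $H\le LD$, and this $G$ satisfies $G^2\le2(\sigma^2+L^2D^2)$. The spare factor $2$ between (7) and (6) then gives (6) with the printed value $\sigma^2+L^2D^2$ in place of $G^2$.

Each example below undoes one correction and keeps the other two. All use exact gradients, two clients of equal weight, $\mathbb W=[-1,1]$, and

$$f_1(w)=\tfrac12(w-b)^2,\qquad f_2(w)=\tfrac12(w+b)^2,\qquad b>0 .$$

Thus $L=1$, $D=2$, $\sigma=0$, $w^*=0$, $F(w)-F(w^*)=w^2/2$ and $\Gamma=b^2/2$.

**1) The sign of $\Gamma$.** Take $E=1$, $w^{1,0}=0$ and no erasures. The left side of (6) is zero. With the printed sign, the square bracket equals $-4b^2$, so the right side is negative.

**2) The value $G^2=\sigma^2+L^2D^2=4$.** For $K\ge16$, take $E=1$, $w^{1,0}=0$ and

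$$\alpha=\tfrac23,\qquad \eta=K^{-5/6},\qquad b=1+\sqrt K,\qquad CER_1=1-\tfrac1K,\qquad CER_2=0 .$$

Then $\eta_k\ge K^{-3/2}$ for $k\le K$, we have $K^{-1/2}\le\sum_{k\le K}\eta_k\le3K^{-1/2}$, and we may take $C=4K^{-5/3}$. The square bracket in (6) is $O(K)$, so the right side is $O(K^{-1/6})$.

With probability $(1-1/K)^{K-1}\ge\frac14$, nothing arrives from client 1 in the first $K-1$ rounds. On this event, each of these rounds moves the model left by at least $\eta_k\sqrt K/2\ge\frac1{2K}$ before projection. Hence $w^{k,0}\le-\frac{k-1}{2K}$ for $k\le K$, and $\overline w^K\le-\frac{K-1}{12K}\le-\frac1{24}$. The left side of (6) is therefore at least $\frac18\cdot24^{-2}$, and (6) fails for large $K$.

**3) Assumptions on $\mathbb W$ only.** Take $b=2$, $E=2$, $\alpha=\frac23$, $\eta=\frac1{10}$, $w^{1,0}=1$ and no erasures. Given $K$, change $f_1$ to the right of $\mathbb W$: let $f_1'$ interpolate linearly the points $(1,-1)$, $(1+\eta_K,-10)$, $(2,-10)$, $(3,0)$, and vanish beyond $3$. Then $G=10$ is admissible, and $\Gamma$ is bounded uniformly in $K$.

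In a round $k\le K$ that starts at $1$, client 1 moves right by $11\eta_k$ and client 2 moves left by at most $6\eta_k$. The projection therefore returns the model to $1$. The left side of (6) equals $\frac12$ for every $K$, while the right side tends to zero.
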